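\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Rk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sn}{\mathfrak{S}_n}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\sc Influence of the order of the observations on semirecursive kernel estimators of the location and of the size of the mode}

\vspace{0.8cm}
{\bf Abstract}:\ \parbox[t]{10cm}{\small
Semirecursive kernel estimators of the location and of the size of the mode of a density $f$ depend on the order in which the sample is processed. We determine the set of values they take when this order varies. For the usual bandwidths, once the size is divided by an explicit multiple of $\log n$, this set converges almost surely to the whole region under the graph of $f$. We find the exact amounts of disorder at which the central limit theorem and the consistency are lost. We then consider all linear recursions for the size of the mode. In the worst order, the best rate with one register is $1/\log n$. With $p\ge2$ registers it is polynomial, but its exponent falls short of the minimax one by a quantity equivalent to $c/p$, and we compute $c$.}
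\end{center}

\noindent{\bf AMS Subj. Classification:} 62G07, 62G20, 62G35, 62L12\\
{\bf Key words:} Location and size of the mode; semirecursive estimation; order of the observations; limit set; linear recursion

\section{Introduction}

Consider a sequence $X_1,X_2,\dots$ of independent random vectors of $\R^d$ with common density $f$. Suppose that $f$ has a unique mode, with location $\theta$ and size $\mu=f(\theta)$. This paper asks how far semirecursive estimators of $(\theta,\mu)$ can be moved when no observation is added, removed or modified, and only the order of the sample is changed.\\

Kernel estimation of $\theta$ goes back to Parzen \cite{parzen}; see also Eddy \cite{eddy} and Romano \cite{romano}. Mokkadem, Pelletier and Thiam \cite{mpt} base it on the recursive density estimator of Wolverton and Wagner \cite{ww},
$$f_n(x)=\frac1n\sum_{j=1}^nK_{h_j}(x-X_j),\qquad K_b(z)=b^{-d}K(z/b).$$
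They estimate $\theta$ by a maximizer $\theta_n$ of $f_n$, and $\mu$ by $\mu_n=f_n(\theta_n)$ or by $\tilde\mu_n=\tilde f_n(\theta_n)$, where $\tilde f_n$ is built with a second bandwidth $(\tilde h_n)$. They prove a central limit theorem and a law of the iterated logarithm for $(\theta_n,\tilde\mu_n)$, and recommend these estimators for confidence regions. More generally, the known cost of recursive or one-pass smoothing lies in the constants and not in the rates; see Hall and Patil \cite{hp}, Mokkadem, Pelletier and Slaoui \cite{mps}, Comte and Marie \cite{cm}, and Quan and Lin \cite{ql}.\\

These results suppose that the order of processing is unrelated to the values observed. This is an additional assumption: a random sample may be stored, delayed or submitted in a way that depends on its values. Parzen's estimator does not need it. Let us call \emph{order} a permutation $\sigma$ of $\{1,\dots,n\}$, where $\sigma(j)$ is the position at which $X_j$ is processed. The recursion then returns
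$$f_n^\sigma(x)=\frac1n\sum_{j=1}^nK_{h_{\sigma(j)}}(x-X_j).$$
We denote by $\theta_n^\sigma$ the lexicographically smallest maximizer of $f_n^\sigma$, and set $\mu_n^\sigma=f_n^\sigma(\theta_n^\sigma)$ and $\tilde\mu_n^\sigma=\tilde f_n^\sigma(\theta_n^\sigma)$. To measure the disorder, we use the sets
$$\Sn(D)=\{\sigma:\ |\sigma(j)-j|\le D\ \mbox{ for all } j\le n\},$$
so that $\Sn(n)$ contains all the orders.\\

Dependence on the order has mostly been discussed for Newton's predictive recursion. Tokdar, Martin and Ghosh \cite{tmg} remove it by averaging over random permutations, and Dixit and Martin \cite{dm} use it to quantify uncertainty. In both works the permutations are independent of the data, so that each of them leaves the law of the estimator unchanged. Shumailov et al. \cite{shu} show that orders chosen from the data can disrupt stochastic gradient descent. The sets $\Sn(D)$ are those of Shamir and Szlak \cite{ss}, for whom the permutation is chosen by the learner. The gap between random and arbitrary orders is also classical for the computation of quantiles with limited storage (Munro and Paterson \cite{mp}, Guha and McGregor \cite{gm}). We know of no limit theorem over all orders for a recursive kernel estimator, and of no lower bound on worst-order rates in recursive density estimation.\\

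We first find the limit of the set of all the pairs $(\theta_n^\sigma,\mu_n^\sigma)$. With the bandwidths of \cite{mpt}, any point of the support of $f$ can be made the estimated mode, and consistency holds over $\Sn(D_n)$ if and only if $D_n=o(n/\log n)$. We then prove that the central limit theorem holds over $\Sn(D_n)$ if and only if $D_n=o(\sqrt{n/h_n^d})$. Finally, we ask whether another recursion would do better. For the size of the mode, we show that no linear recursion with finitely many registers keeps the minimax rate in every order, and we evaluate the loss.

\section{Assumptions and Main Results}

In what follows, $(D_n)$ is a sequence of integers such that $D_n\le n$ and $D_n\to\infty$.

\subsection{Limit set and strong consistency}

Our first result requires three assumptions.
\begin{description}
\item (A1) $K$ is even and of class $C^3$, $\int K=1$, and $(1+\|z\|)^{d+3}\|\nabla^lK(z)\|$ is bounded for $0\le l\le3$.
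\item (A2) i) $f$ is uniformly continuous.\\
ii) $\E\|X_1\|^\xi<\infty$ for some $\xi>0$.\\
iii) $f(x)<f(\theta)$ for $x\ne\theta$.
\item (A3) $h_n=h(n)$, where $h$ is positive, nonincreasing and of class $C^1$ on $[1,\infty[$, $h(t)\to0$, and $th'(t)/h(t)\to-a$ with $0\le a<1/d$.
\end{description}

\begin{Rk}
The kernel may be Gaussian, or of higher order. The case $a=0$, which is excluded in \cite{mpt}, corresponds to slowly varying bandwidths.
\end{Rk}

For $t$ large, let $m(t)$ be the unique solution of $m=t\,h(m)^d$. Clearly $m(t)\to\infty$ and $m(t)/t\to0$. Set
$$\lambda(t)=\log\frac{h(m(t))}{h(t)},\qquad \Phi(\lambda)=\int\max_{1\le b\le e^\lambda}K_b(z)\,dz,\qquad \Phi_n=1+\frac{D_n}{n}\big[\Phi(\lambda(D_n))-1\big].$$
We also need the positive constant
$$\kappa=\int_{\|\omega\|=1}\sup_{r>0}r^dK(r\omega)\,d\omega,$$
where $d\omega$ is the surface measure (the counting measure if $d=1$).

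\begin{theo}\label{T1}
Assume (A1)--(A3), and that $\Phi_n\to\Phi_\infty\in[1,\infty]$. Set
$$\mathcal C_n=\Big\{\Big(\theta_n^\sigma,\frac{\mu_n^\sigma}{\Phi_n}\Big):\sigma\in\Sn(D_n)\Big\},\qquad
\mathcal C=\Big\{(x,y):x\in\supp f,\ \frac{\mu}{\Phi_\infty}\le y\le f(x)\Big\}.$$
The following holds with probability one.
\begin{description}
\item i) Every cluster point of a sequence $z_n\in\mathcal C_n$ belongs to $\mathcal C$. If $\Phi_\infty<\infty$, every such sequence is bounded.
\item ii) Every $(x,y)$ with $\mu/\Phi_\infty<y<f(x)$ is the limit of a sequence $z_n\in\mathcal C_n$.
\end{description}
The same is true along any subsequence on which $\Phi_n$ has a limit.
\end{theo}

Thus $\mathcal C_n$ converges to $\mathcal C$ in the sense of Kuratowski, except possibly when $1<\Phi_\infty<\infty$ and $f$ has a local maximum of height exactly $\mu/\Phi_\infty$. Let us say that an estimator is \emph{consistent over $\Sn(D_n)$} if its largest error over this set tends to zero a.s.

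\begin{cor}\label{C1}
Assume (A1)--(A3).
\begin{description}
\item i) If $a>0$, then $\{(\theta_n^\sigma,\mu_n^\sigma/\log n):\sigma\in\Sn(n)\}$ converges a.s. to
$$\Big\{(x,y):\ x\in\supp f,\ \ 0\le y\le\frac{\kappa a^2d}{1+ad}\,f(x)\Big\}.$$
\item ii) If $a>0$, each of $\theta_n$ and $\mu_n$ is consistent over $\Sn(D_n)$ if and only if $D_n=o(n/\log n)$.
\item iii) Each of $\theta_n$ and $\mu_n$ is consistent over all orders if and only if $\lambda(n)\to0$. This condition implies $\log(1/h_n)=o(\sqrt{\log n})$.
\end{description}
\end{cor}

\begin{Rk}
The bound in iii) is sharp. If $h(t)=\exp(-(\log t)^b)$ for $t$ large, then $\lambda(t)\to0$ for $0<b<1/2$, and $\lambda(t)\to d/2$ for $b=1/2$.
\end{Rk}

The logarithm can be explained as follows. An observation at distance $r$ from $x$ contributes most to $f_n^\sigma(x)$ when it receives a bandwidth of order $r$, and its weight is then of order $r^{-d}$. There are enough such bandwidths for all the observations concerned as long as $h_n\le r\le h(m(n))$. On this range, reordering turns $K$ into a kernel of the type $\|z\|^{-d}$, that is, into the Hilbert kernel of Devroye and Krzy\.zak \cite{dk}, whose integral diverges logarithmically. The divergence is slow: for the Gaussian kernel, $d=1$ and $a=1/7$, the constant in i) is about $0.009$.

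\subsection{Convergence rate and confidence regions}

We now consider smaller delays, under one more assumption.
\begin{description}
\item (A4) i) $f$ is of class $C^2$, $\nabla^2f$ is bounded and uniformly continuous, and $\nabla^2f(\theta)$ is nonsingular.\\
ii) $0<a<1/(d+4)$.
\end{description}
Set $L(z)=d\,K(z)+z^T\nabla K(z)$ and
$$\mathcal Z=\Big\{\int u(z)\nabla L(z)\,dz:\ \|u\|_\infty\le1\Big\},\qquad
V_n^\sigma=\begin{pmatrix}\sqrt{nh_n^{d+2}}\,(\theta_n^\sigma-\theta)\\[2pt] \sqrt{n\tilde h_n^{d}}\,(\tilde\mu_n^\sigma-\mu)\end{pmatrix}.$$
We write $V_n$ when $\sigma$ is the identity. The set $\mathcal Z$ is compact, convex and symmetric, with support function $v\mapsto\int|v^T\nabla L|$. It has a nonempty interior, since $L$ vanishes at infinity and is not identically zero.

\begin{theo}\label{T2}
Assume (A1)--(A4). The following limits hold a.s. for the Hausdorff distance.
\begin{description}
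\item i) If $D_n\ge\sqrt n$ for $n$ large and $D_n=o(nh_n^2)$, then
$$\Big\{\frac{nh_n}{D_n}(\theta_n^\sigma-\theta_n):\sigma\in\Sn(D_n)\Big\}\longrightarrow\mu[\nabla^2f(\theta)]^{-1}\mathcal Z.$$
\item ii) Let $\tilde h$ satisfy (A3) with an exponent $\tilde a>a$ such that $a(d+2)+2\tilde a<1$. If $D_n\sqrt{h_n^d/n}\to\tau\in[0,\infty[$, then
$$\{V_n^\sigma-V_n:\sigma\in\Sn(D_n)\}\longrightarrow\big(\tau\mu[\nabla^2f(\theta)]^{-1}\mathcal Z\big)\times\{0\}.$$
\end{description}
\end{theo}

\begin{cor}\label{C2}
Assume (A1)--(A4), let $\tilde h$ be as in ii), and suppose that $V_n$ converges in distribution. Then $V_n^{\sigma_n}$ has the same limit for every sequence of data-dependent orders $\sigma_n\in\Sn(D_n)$ if and only if $D_n=o(\sqrt{n/h_n^d})$.
\end{cor}

Conditions for the asymptotic normality of $V_n$ are given in Theorem 1 of \cite{mpt}. For a kernel of order $q\ge2$, the optimal exponents are $a=1/(d+2q+2)$ and $\tilde a=1/(d+2q)$, and they meet our requirements. For instance, when $d=1$ and $q=2$, the limit law on which confidence regions rest withstands delays $o(n^{4/7})$, and no more. The location is affected before the size.

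\subsection{Worst-order rates of linear recursions}

One might hope to repair the estimator by changing the kernels or the weights, or by updating several statistics. To study this question, we make the problem easier and suppose that the location of the mode is known to be $0$. Let $\varphi$ be the standard Gaussian density, $\beta\ge2$ an integer, and $B>\|\varphi\|_{C^\beta}$. Let $\mathcal F$ be the set of densities with unique mode at $0$ such that $\|f\|_{C^\beta}\le B$.

A \emph{linear recursion with $p$ registers}, fed with $Y_1,Y_2,\dots$, is defined by
\begin{equation}\label{rec}
S_0=0,\qquad S_i=A_iS_{i-1}+\ell_i(Y_i)\in\R^p,\qquad M_i=c_i^TS_i.
\end{equation}
The matrices $A_i$, the vectors $c_i$ and the functions $\ell_i:\R^d\to\R^p$ are nonrandom, and do not depend on the final sample size. They are otherwise arbitrary, subject to $\E\|\ell_i(X_1)\|^2<\infty$ for $f\in\mathcal F$. Let $M_n^\sigma$ be the output when $Y_{\sigma(j)}=X_j$ for $j\le n$. The risks in the natural order and in the worst order are
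$$R_n^0=\sup_{f\in\mathcal F}\big[\E(M_n^{\rm id}-\mu)^2\big]^{1/2},\qquad R_n=\sup_{f\in\mathcal F}\Big[\E\max_{\sigma\in\Sn(n)}(M_n^\sigma-\mu)^2\Big]^{1/2}.$$
The estimator $f_n(0)$ and those of \cite{mps} have one register. With a kernel of order $\beta$ and $h_n=n^{-1/(2\beta+d)}$, the estimator $f_n(0)$ attains the minimax rate $R_n^0=O(n^{-\gamma_\infty})$, where $\gamma_\infty=\beta/(2\beta+d)$.

\begin{theo}\label{T3}
Consider the linear recursions with one register.
\begin{description}
\item i) There exists $c_*=c_*(d,\beta,B)>0$ such that all of them satisfy $\limsup_n R_n\log n\ge c_*$.
\item ii) If $R_n\to0$, then $\limsup_n n^\epsilon R_n^0=\infty$ for every $\epsilon>0$.
\item iii) One of them satisfies $R_n=O(1/\log n)$.
\end{description}
\end{theo}

With one register, a polynomial rate in the natural order is therefore incompatible with $R_n\to0$, whatever the smoothness. A second register changes this. Let $\gamma_p$ be the supremum of the $\gamma\ge0$ for which some linear recursion with $p$ registers satisfies $R_n=O(n^{-\gamma})$. By Theorem \ref{T3}, $\gamma_1=0$.

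\begin{theo}\label{T4}
Set $\Gamma=(4\beta+3d)/(2\beta+d)$. For every $p\ge2$,
$$\frac{\beta}{2\beta+d\,\Gamma^{1/(p-1)}}\le\gamma_p<\gamma_\infty,$$
and
$$\lim_{p\to\infty}p\,(\gamma_\infty-\gamma_p)=\frac{\beta d}{(2\beta+d)^2}\,\log\frac{4\beta+3d}{2\beta+d}.$$
\end{theo}

For $d=1$ and $\beta=2$, this gives $\gamma_1=0$ and $10/31\le\gamma_2<2/5$. We do not know the exact value of $\gamma_p$ for a fixed $p\ge2$. The lower bounds on the risk concern (\ref{rec}) only, and do not cover nonlinear updates.

\begin{Rk}
When $\theta$ is unknown, updating two functions is enough for polynomial rates in every order. Set $n_k=2^{2^k}$ and $b_k=n_k^{-1/(8d)}$. For $n_{k-1}<n\le n_k$, maximize $n^{-1}\sum_{n_{k-2}<i\le n}K_{b_k}(x-Y_i)$. Only two of these sums are in progress at any time. Whatever the order, this function is within $\|K\|_\infty n^{-1/4}$ of the nonrecursive estimator with bandwidth $b_k$. Under (A1), (A2) and (A4)i), the latter converges uniformly at a polynomial rate (see Lemma \ref{L2}), and both estimates inherit a polynomial rate. Starting a sum before it is needed is a known device of on-line estimation (compare \cite{hp}, \cite{ql}). To reach the constant of Theorem \ref{T4}, we shall in addition superpose many bandwidths in each register.
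\end{Rk}

\section{Proofs}

The letter $C$ denotes a finite constant that may change from line to line. In Sections \ref{S1}--\ref{S3} it may depend on the sample path, and we write $D$ for $D_n$. In these sections, the terms $O(\cdot)$ and $o(\cdot)$ are almost sure, and uniform in $x$ and in $\sigma\in\Sn(D)$. Auxiliary parameters are taken in countable sets, so that a single null set is involved.

Section \ref{S1} gathers preliminary bounds. Theorems \ref{T1} and \ref{T2} are proved in Sections \ref{S2} and \ref{S3}. Section \ref{S4} establishes three inequalities valid for every linear recursion. They are used in Sections \ref{S5} and \ref{S6} to prove Theorems \ref{T3} and \ref{T4}.

\subsection{Preliminary bounds}\label{S1}

Set $H(z)=(1+\|z\|)^{-d-1}$, so that $H_b(z)=b(b+\|z\|)^{-d-1}$. For $b\le b'$, $k\le2$ and $k+l\le3$, we have, by (A1),
\begin{equation}\label{env}
(b/b')^dH_b\le H_{b'}\le(b'/b)H_b,\qquad \|(b\,\partial_b)^k\nabla^lK_b\|\le Cb^{-l}H_b,\qquad b\,\partial_bK_b=-L_b.
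\end{equation}
The function $\bar a(s)=\sup_{t\ge s}|th'(t)/h(t)|$ is bounded and tends to $a$. Let $0<\epsilon\le1$ and $j>(1+\epsilon)D$. Then $\sigma(j)\ge\epsilon D$ and $|\log(\sigma(j)/j)|\le C_\epsilon D/j$, so that (\ref{env}) gives
\begin{equation}\label{late}
\|\nabla^l(K_{h_{\sigma(j)}}-K_{h_j})\|\le C_\epsilon\,\bar a(\epsilon D)\,\frac Dj\,h_j^{-l}H_{h_j},\qquad l=0,1,2.
\end{equation}
For $1\le s\le t$, set $K^{s,t}=\max_{s\le v\le t}K_{h(v)}$ and $H^{s,t}=\max_{s\le v\le t}H_{h(v)}$. Note that $|K^{s,t}|\le CH^{s,t}$.

\begin{lemma}\label{L1}
i) $\Phi$ is nondecreasing and Lipschitz, $\Phi(\lambda)>\Phi(0)=1$ for $\lambda>0$, and $\Phi(\lambda)=\kappa\lambda+O(1)$.\\
ii) If $\lambda=\log(h(s)/h(t))$, then $\int K^{s,t}=\Phi(\lambda)$ and $\int H^{s,t}\le C\Phi(\lambda)$.\\
iii) If moreover $s\sim c\,m(D)$ and $t=c'D$ with $c,c'>0$, then $\Phi(\lambda)\sim\Phi(\lambda(D))$ and $K^{s,t}*f=\Phi(\lambda(D))[f+o(1)]$.
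\end{lemma}

\paragraph{Proof of Lemma \ref{L1}}
By (\ref{env}), $0\le\Phi(\lambda+\eta)-\Phi(\lambda)\le\eta\int|L|$. If $\Phi(\lambda)=1$, then $K_{e^\lambda}\le K$. These functions have the same integral, so they coincide, and their supremum norms show that $\lambda=0$. Next, set $k_\omega(v)=e^{dv}K(e^v\omega)$, so that $|k_\omega(v)|\le Ce^{-|v|}$. In polar coordinates,
$$\Phi(\lambda)=\int_{\|\omega\|=1}\int_\R\max_{[v-\lambda,v]}k_\omega\,dv\,d\omega.$$
The integrand differs from ${\bf 1}_{[0,\lambda]}(v)\sup k_\omega$ by at most $C(e^{-|v|}+e^{-|v-\lambda|})$, which proves i). The identity in ii) follows by scaling, and the inequality by the same computation with $H$ in place of $K$.

In iii), $\lambda-\lambda(D)\to a\log(c'/c)$. This limit is zero if $a=0$, and $\lambda(D)\to\infty$ if $a>0$. In both cases $\Phi(\lambda)\sim\Phi(\lambda(D))$. Finally, $\int_{\|z\|>\delta}H^{s,t}\le Ch(s)/\delta\to0$ for every $\delta>0$, and we conclude by ii) and the uniform continuity of $f$.

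\begin{lemma}\label{L2}
Let $g_{n,j}$, $j\le n$, be nonrandom functions with $|g_{n,j}(z)|\le C(h_n+\|z\|)^{-d}$ and with Lipschitz constant at most $Ch_n^{-d-1}$. Set $\varepsilon_n=(\log n/(nh_n^d))^{1/2}$. Under (A2) and (A3),
$$\sup_x\Big|\frac1n\sum_{j=1}^n\big[g_{n,j}(x-X_j)-g_{n,j}*f(x)\big]\Big|=O(\varepsilon_n)\quad\mbox{a.s.}$$
\end{lemma}

\paragraph{Proof of Lemma \ref{L2}}
The summands and their variances are bounded by $Ch_n^{-d}$, and $\varepsilon_n\to0$ at a polynomial rate. By Bernstein's inequality, for fixed $A$ and large $n$, the deviation at a given $x$ exceeds $A\varepsilon_n$ with probability at most $2n^{-A^2/C}$. We apply this on a grid of mesh $n^{-3}$ in the ball of radius $n^{1+2/\xi}$. For $A$ large, the Borel--Cantelli lemma and the Lipschitz bound give the result on this ball. By (A2)ii), $\max_{j\le n}\|X_j\|\le n^{1/\xi}$ eventually. Together with Markov's inequality, this shows that $g_{n,j}(x-X_j)$ and $g_{n,j}*f(x)$ are both $O(1/n)$ outside the ball.\\

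In particular, $\|f_n-f\|_\infty\to0$ a.s., and, for all $N\ge2$ and all $x$,
\begin{equation}\label{sums}
\sum_{j\le N}H_{h_N}(x-X_j)\le CN,\qquad\sum_{j\le N}H^{1,N}(x-X_j)\le CN\log N.
\end{equation}
Since $H_{h_j}\le CH_{h_N}$ for $N/2\le j\le N$, the first bound allows us to sum (\ref{late}) over dyadic blocks of indices.

\subsection{Proof of Theorem \ref{T1} and of Corollary \ref{C1}}\label{S2}

The arguments below apply unchanged along a subsequence.

\subsubsection{Proof of Part i)}

Fix $0<\epsilon\le1$, and set $N=\min(n,\lfloor(1+\epsilon)D\rfloor)$ and $s=\epsilon\,m(D)$. By (\ref{late}) and (\ref{sums}),
$$\frac1n\sum_{N<j\le n}|K_{h_{\sigma(j)}}-K_{h_j}|(x-X_j)\le C_\epsilon\,\bar a(\epsilon D)\,\frac Dn\log\frac{2n}D.$$
This bound tends to zero if $a=0$ or if $D\le n/\log n$. If $a>0$ and $D>n/\log n$, it is $O(Dn^{-1}\log\log n)$, whereas $\Phi_n\ge C^{-1}Dn^{-1}\log n$ by (\ref{lam}) below. It is thus always $o(\Phi_n)$.

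Let now $j\le N$, so that $\sigma(j)\le3D$. If $\sigma(j)\ge s$, then $K_{h_{\sigma(j)}}\le K^{s,3D}$. For the other $j$, of which there are at most $s$, we have $K_{h_{\sigma(j)}}\le K^{s,3D}+2\|K\|_\infty h(s)^{-d}$. Moreover, $s\,h(s)^{-d}\le\epsilon D$ by definition of $m(D)$. Lemmas \ref{L1} and \ref{L2} then yield
$$f_n^\sigma(x)\le\Big[\frac Nn\Phi(\lambda(D))+1-\frac Nn\Big]f(x)+2\epsilon\|K\|_\infty+o(\Phi_n).$$
The bracket is at most $(1+\epsilon)\Phi_n$. As $\epsilon$ is arbitrary,
\begin{equation}\label{up}
f_n^\sigma(x)\le\Phi_n[f(x)+o(1)].
\end{equation}

For a Lipschitz, compactly supported probability density $g$, we have
$$\mu_n^\sigma\ge\int f_n^\sigma g=\frac1n\sum_{j\le n}g(X_j)+O\Big(\frac1n\sum_{i\le n}h_i\Big)\longrightarrow\int fg.$$
Letting $g$ concentrate at $\theta$, we get $\mu_n^\sigma\ge\mu-o(1)$. At distance at least $\delta$ from $\supp f$, we have $|f_n^\sigma|\le C\delta^{-d-1}n^{-1}\sum_{i\le n}h_i\to0$, so the distance from $\theta_n^\sigma$ to $\supp f$ tends to zero. With (\ref{up}), these two facts show that the cluster points lie in $\mathcal C$. If $\Phi_\infty<\infty$, then $f(\theta_n^\sigma)\ge\mu/\Phi_\infty-o(1)$, and boundedness follows since $f$ vanishes at infinity.

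\subsubsection{Proof of Part ii)}

Fix $(x,y)$ with $\mu/\Phi_\infty<y<f(x)$. Then $\Phi_\infty>1$, and since $\Phi(\lambda(D))\le C\log n$, we have $D\ge n/(C\log n)$. We build a chain of orders that raises the estimator at $x$ in small steps, and leaves it almost unchanged away from $x$.

Let $0<\eta<1/2$ and $C_0=1+2^{d+1}\mu\int H$. Set
$$k=\lceil C_0\eta^{-d}m(D)\rceil,\qquad s=k/\eta,\qquad b=h(s)/\eta,\qquad J=\{j\le D:\|X_j-x\|\le b\}.$$
For $n$ large, $m(D)\le s\le D$. Since ${\bf 1}_{\|z\|\le b}\le2^{d+1}b^dH_b(z)$ and $n\varepsilon_n=o(D)$, Lemma \ref{L2} gives $|J|\le C_0b^dD\le k$.

Let $\mathcal G=\{De^{-l\eta}:l=0,1,\dots\}\cap[s,D]$, and let $I$ be the nonrandom set of the integers in $[1,s]\cup\bigcup_{v\in\mathcal G}\,]v-k,v]$. With $w=D/m(D)\to\infty$, we have $|I|=O(Dw^{-1}\log w)$. We also have $\int H^{1,D}=O(\log w)$, because $h(m(D))=w^{-1/d}$ and $\lambda(D)\le C\log w$. By Lemma \ref{L2},
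\begin{equation}\label{neg}
\sup_{x'}\frac1n\sum_{j\in I}H^{1,D}(x'-X_j)\longrightarrow0.
\end{equation}

For $j\in J$, choose $t_j\in[s,D]$ such that $K_{h(t_j)}(x-X_j)=K^{s,D}(x-X_j)$, and let $v_j$ be the smallest point of $\mathcal G$ with $v_j\ge t_j$. As $|J|\le k$, we can choose distinct integers $i_j\in\,]v_j-k,v_j]$. They belong to $I$ and satisfy $1-\eta\le i_j/t_j\le e^\eta$. Start from the identity and, for each $j\in J$ in turn, exchange $X_j$ with the observation currently at position $i_j$. An observation placed in this way is never moved again. Every order of the chain fixes the indices outside $I\cup J\subset\{1,\dots,D\}$, and hence belongs to $\Sn(D)$.

Let $\delta>0$ and $\|x'-x\|\ge\delta$. Since $b\to0$, the indices of $J$ contribute at most $C\delta^{-d}k/n=o(1)$ to $f_n^\sigma(x')$. With (\ref{neg}), we obtain, uniformly along the chain,
\begin{equation}\label{away}
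\sup_{\|x'-x\|\ge\delta}f_n^\sigma(x')\le\mu+o(1).
\end{equation}

Let $\sigma^*$ be the last order of the chain. For all $j\le D$ we have, at the point $z=x-X_j$,
$$K_{h_{\sigma^*(j)}}\ge K^{s,D}-C\eta H^{s,D}-C\eta H_b-C\,{\bf 1}_{j\in I}H^{1,D},$$
where $C$ does not depend on $\eta$. For $j\in J$ this follows from (\ref{env}), and for $j\in I$ it is clear. For the other $j$, we have $\sigma^*(j)=j\in[s,D]$ and $\|z\|>b$, so that $H^{s,D}(z)\le h(s)\|z\|^{-d-1}\le2^{d+1}\eta H_b(z)$. Summing over $j$, and using Lemmas \ref{L1} and \ref{L2} and (\ref{neg}), we get
$$f_n^{\sigma^*}(x)\ge\Phi_n[f(x)-C\eta-o(1)].$$

Choose $\eta$ so that $f(x)-C\eta>y$. For $n$ large, $\mu_n^\sigma$ is smaller than $y\Phi_n$ at the beginning of the chain, and larger at its end. Each exchange modifies it by at most $4\|K\|_\infty/(nh_n^d)=o(1)$. The first order $\sigma_n$ of the chain for which $\mu_n^{\sigma_n}\ge y\Phi_n$ therefore satisfies $\mu_n^{\sigma_n}/\Phi_n\to y$. Since $y\Phi_\infty>\mu$, (\ref{away}) forces $\theta_n^{\sigma_n}\to x$.

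\subsubsection{Proof of Corollary \ref{C1}}

By Theorem \ref{T1}, applied along subsequences, each estimator is consistent over $\Sn(D_n)$ if and only if $\Phi_n\to1$. If $a>0$, the equation defining $m(t)$ gives $\log m(t)\sim(1+ad)^{-1}\log t$. Hence, by Lemma \ref{L1},
\begin{equation}\label{lam}
\lambda(t)\sim\frac{a^2d}{1+ad}\log t,\qquad\Phi_n-1\sim\frac{\kappa a^2d}{1+ad}\,\frac{D\log D}{n}.
\end{equation}
Parts i) and ii) follow. The equivalence in iii) follows from Lemma \ref{L1} i).

Assume finally that $\lambda(n)\to0$. Then $\lambda(t)\to0$ along the reals, by monotonicity of $m$ and $h$. Take $t_0$ large, and set $t_{k+1}=t_kh(t_k)^{-d}$ and $\phi_k=-\log h(t_k)$. Then $m(t_{k+1})=t_k$, so that $\phi_{k+1}-\phi_k=\lambda(t_{k+1})\to0$, and
$$\frac{\phi_{k+1}^2-\phi_k^2}{\log t_{k+1}-\log t_k}=\lambda(t_{k+1})\,\frac{\phi_{k+1}+\phi_k}{d\,\phi_k}\longrightarrow0.$$
Summation gives $\phi_k^2=o(\log t_k)$. We conclude by noting that $-\log h\le\phi_k+o(1)$ on $[t_k,t_{k+1}]$.

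\subsection{Proof of Theorem \ref{T2} and of Corollary \ref{C2}}\label{S3}

\subsubsection{Proof of Part i)}

Set $\Delta^\sigma=f_n^\sigma-f_n$. Let $l\in\{1,2\}$ and $3D\le N\le n$. For $j\le2D$, we use the bound $\|\nabla^lK_{h_i}\|\le Ch_{3D}^{-l}H_{h_{3D}}$, which holds for $i\le3D$ by (\ref{env}). For $j>2D$, we use (\ref{late}) with $\epsilon=1$. Since $a>0$, the contributions of the dyadic blocks grow geometrically, and (\ref{sums}) gives
\begin{equation}\label{der}
\frac1n\sum_{j\le N}\|\nabla^l(K_{h_{\sigma(j)}}-K_{h_j})(x-X_j)\|\le\frac{CD}{nh_N^l}.
\end{equation}
In the same way, with the second bound of (\ref{sums}),
\begin{equation}\label{sup}
\|\Delta^\sigma\|_\infty\le CDn^{-1}\log n.
\end{equation}

By (A4)ii), $\varepsilon_n=o(h_n^2)$. Lemma \ref{L2}, applied to $h_n^l\nabla^lK_{h_j}$, shows that $\nabla^2f_n\to\nabla^2f$ uniformly. It also shows that $\nabla f_n(\theta)=o(h_n)$, because $K$ is even and so $K_b*\nabla f(\theta)=o(b)$. Hence $\theta_n-\theta=o(h_n)$. By (\ref{der}) and (\ref{sup}), $\nabla^2\Delta^\sigma\to0$ and $\theta_n^\sigma\to\theta$ uniformly. We expand $\nabla f_n^\sigma$ between $\theta_n$ and $\theta_n^\sigma$. Since $\nabla f_n^\sigma(\theta_n)=\nabla\Delta^\sigma(\theta_n)=\nabla\Delta^\sigma(\theta)+o(D/(nh_n))$ by (\ref{der}), we find
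$$\frac{nh_n}D(\theta_n^\sigma-\theta_n)=-[\nabla^2f(\theta)]^{-1}W^\sigma+o(1),\qquad W^\sigma=\frac{nh_n}D\nabla\Delta^\sigma(\theta)=O(1).$$
It remains to prove that the set of the $W^\sigma$ converges to $\mu\mathcal Z$.

Set $u_j=(\sigma(j)-j)/D\in[-1,1]$, $Z_j=(\theta-X_j)/h_j$ and $w_j=ah_n/(jh_j^{d+1})$. Fix $0<\epsilon<1$. For $j>\epsilon n$, we have $\log(h_{\sigma(j)}/h_j)=-(a+o(1))u_jD/j$. For these $j$, we expand $\nabla K_b$ in the variable $\log b$ by means of (\ref{env}). For the others, we use (\ref{der}). This gives
\begin{equation}\label{W}
W^\sigma=\sum_{\epsilon n<j\le n}w_ju_j\nabla L(Z_j)+O(\epsilon^a)+o(1).
\end{equation}
Moreover, if $g$ is Lipschitz and $|g|\le CH$, Lemma \ref{L2} yields
\begin{equation}\label{lln}
\sum_{\epsilon n<j\le n}w_jg(Z_j)\longrightarrow(1-\epsilon^a)\,\mu\int g.
\end{equation}
Taking $g=|v^T\nabla L|$ and letting $\epsilon\to0$, we get $v^TW^\sigma\le\mu\int|v^T\nabla L|+o(1)$ for all $v\in\mathbb Q^d$. All the cluster points of the $W^\sigma$ thus lie in $\mu\mathcal Z$.

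Conversely, let $u$ be Lipschitz and compactly supported, with $\|u\|_\infty<1$. Call $j$ marked if $\epsilon n<j\le n-D$ and $u(Z_j)\neq0$. Give $j$ the key $j+Du(Z_j)$ if it is marked, and the key $j$ otherwise. Let $\sigma(j)$ be the rank of the key of $j$, ties being broken arbitrarily. A rank differs from its key by at most one plus the number of marked indices within distance $D$ of this key. The marks are independent, with probabilities $O(h_n^d)$, and $D\ge\sqrt n$. By Hoeffding's inequality and the Borel--Cantelli lemma, these numbers are uniformly $o(D)$ a.s.

Consequently, $\sigma\in\Sn(D)$ for $n$ large, and $u_j=u(Z_j)+o(1)$ for $\epsilon n<j\le n-D$. The last $D$ indices contribute $O(D/n+\varepsilon_n)$ to (\ref{W}) and to (\ref{lln}), by Lemma \ref{L2}. We obtain $W^\sigma=\mu\int u\nabla L+O(\epsilon^a)+o(1)$. A countable family of such functions $u$ gives a dense subset of $\mathcal Z$, which completes the proof.

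\subsubsection{Proof of Part ii) and of Corollary \ref{C2}}

Let first $\tau>0$. Part i) applies and gives the first $d$ coordinates. The segment $[\theta_n,\theta_n^\sigma]$ is within $o(h_n)$ of $\theta$. On this segment, Lemma \ref{L2} gives $\nabla\tilde f_n=O\big(h_n+(\log n/(n\tilde h_n^{d+2}))^{1/2}\big)$. Combining this with Part i), and with (\ref{sup}) for $\tilde f_n^\sigma-\tilde f_n$, we get
$$\sqrt{n\tilde h_n^d}\,|\tilde\mu_n^\sigma-\tilde\mu_n|=O\Bigg(\Big(\frac{\tilde h_n}{h_n}\Big)^{d/2}\log n+\sqrt{\frac{\log n}{nh_n^{d+2}\tilde h_n^2}}\Bigg)=o(1).$$
The case $\tau=0$ follows because $\Sn(D)$ increases with $D$, and it gives the sufficiency in Corollary \ref{C2}. Conversely, suppose that $D_n\ge\tau\sqrt{n/h_n^d}$ along a subsequence, with $\tau>0$. Along it, Part ii) provides orders $\sigma_n\in\Sn(D_n)$ such that $V_n^{\sigma_n}-V_n$ tends a.s. to a nonzero constant. The limit law is then translated.

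\subsection{Response of a linear recursion to a local perturbation}\label{S4}

From now on, constants are nonrandom. By (\ref{rec}), $M_n=\sum_{i\le n}g_{n,i}(Y_i)$, where $g_{n,i}=c_n^TA_n\cdots A_{i+1}\ell_i$. Fix a $C^\infty$ function $\psi$, supported in the unit ball, with $\int\psi=0$ and $|\psi|\le\psi(0)=1$. Set $\psi^Q(y)=\psi(Q^{1/d}y)$ and, for integers $m\le n$,
$$T_{n,m}(Q)=\frac nm\sum_{i\le m}\int g_{n,i}\,\psi^Q.$$
This quantity measures how the first $m$ positions respond, at time $n$, to a perturbation of the density on a set of volume of order $1/Q$.

\begin{lemma}\label{L3}
There exists $C_1=C_1(d,\beta,B)$ such that, whenever $m\le n$ and $Q\ge2$ are powers of $2$ ($m=1$ being allowed),
\begin{align}
|T_{n,n}(Q)-1|&\le C_1R_n^0\,Q^{\beta/d},\label{a}\\
|T_{n,m}(Q)-T_{n,n}(Q)|&\le C_1R_n\Big(1+\frac n{Qm}\Big)\quad\mbox{if }Q\le n,\label{b}\\
|T_{n,m}(Q)|&\le C_1R_n\Big(\sqrt{\frac nQ}+\frac n{Qm}\Big).\label{c}
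\end{align}
\end{lemma}

\paragraph{Proof of Lemma \ref{L3}}
Choose $\delta>0$ smaller than the minimum of $\varphi$ on the unit ball, and such that $\|\varphi\|_{C^\beta}+\delta\|\psi\|_{C^\beta}\le B$. Then $\varphi$ and $\varphi+\delta Q^{-\beta/d}\psi^Q$ belong to $\mathcal F$. The sizes of their modes differ by $\delta Q^{-\beta/d}$, and the corresponding means of $M_n^{\rm id}$ differ by $\delta Q^{-\beta/d}T_{n,n}(Q)$. This proves (\ref{a}). In the rest of the proof, $f=\varphi$.

To prove (\ref{b}), we may assume that $m\le n/2$. Set $\nu=\int\psi_+=\int\psi_-$. Independently for each $j$, give $X_j$ the sign $\pm$ with probability $\delta\psi^Q_\pm(X_j)/\varphi(X_j)$, and no sign otherwise. Each sign has probability $\delta\nu/Q$. Given the signs, an observation with sign $\pm$ has density $Q\psi_\pm^Q/\nu$. Let $N_\pm$ be the numbers of signs, and $k=\min(N_+,N_-,m)$. The sample contains $\min(m,n/Q)$ disjoint groups of $Q$ observations, and each group carries both signs with probability at least $(1-e^{-\delta\nu/2})^2$. Hence $\E k\ge C^{-1}\min(m,n/Q)$.

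Draw $k$ distinct positions uniformly in $\{1,\dots,m\}$, and $k$ in $\{m+1,\dots,n\}$. Let $\sigma$ send the first $k$ observations with sign $+$ to the former, and the first $k$ with sign $-$ to the latter. Let $\sigma'$ do the opposite, and agree with $\sigma$ elsewhere. Then
\begin{align*}
\E(M_n^\sigma-M_n^{\sigma'})&=\frac{Q\,\E k}{\nu}\Big[\frac1m\sum_{i\le m}\int g_{n,i}\psi^Q-\frac1{n-m}\sum_{m<i\le n}\int g_{n,i}\psi^Q\Big]\\
&=\frac{Q\,\E k}{\nu(n-m)}\,[T_{n,m}(Q)-T_{n,n}(Q)].
\end{align*}
The left-hand side is at most $2R_n$ in absolute value, and (\ref{b}) follows.

Since $\int\psi^Q=0$, the Cauchy--Schwarz inequality gives $|\int g_{n,i}\psi^Q|^2\le CQ^{-1}{\rm Var}\,g_{n,i}(X_1)$. These variances add up to at most $R_n^2$, so that $|T_{n,n}(Q)|\le CR_n\sqrt{n/Q}$. With (\ref{b}), this proves (\ref{c}) when $Q\le n$.

Let finally $Q>n$, and fix $i\le n$. With probability at least $n/(CQ)$, exactly one observation $Y$ falls in the ball $\{\|y\|\le Q^{-1/d}\}$. On this event, put $Y$ at position $i$, and keep the other observations in their relative order. Conditionally on the event, $Y$ is independent of the others, so that $R_n^2\ge(n/(CQ))\,{\rm Var}\,g_{n,i}(Y)$. The density of $Y$ is at least $Q/C$ on the ball. Therefore
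$$\Big|\int g_{n,i}\psi^Q\Big|\le\frac CQ\,[{\rm Var}\,g_{n,i}(Y)]^{1/2}\le\frac{CR_n}{\sqrt{nQ}},$$
which gives (\ref{c}) in this case too.

\subsection{Proof of Theorem \ref{T3}}\label{S5}

\subsubsection{Proof of Parts i) and ii)}

Set $Q_l=2^{8^l}$ and $\eta=1/(100\,C_1)$. Both parts rest on the following lemma, whose proof is given afterwards.

\begin{lemma}\label{L4}
Let $p=1$ and $R_n\to0$. There is no increasing sequence $(N_l)_{l\ge1}$, with $N_l$ a power of $Q_l$, such that, for all large $l$,
\begin{equation}\label{hyp}
Q_l^{\beta/d}\sup_{n\ge N_l}R_n^0\le\eta\qquad\mbox{and}\qquad\sum_{k\ge1:\ Q_l^k\le N_i}R_{Q_l^k}\le\eta\,8^{i-l}\quad(1\le i\le l+1).
\end{equation}
\end{lemma}

Let $q>\beta/d$ be an integer, and $c_*=\eta/(2q)$. Suppose that $R_n\le c_*/\log n$ for $n$ large. Take $N_l=2^{Q_l^q}$, which is a power of $Q_l$ since $8^l$ divides $Q_l$. The first quantity in (\ref{hyp}) is $O(Q_l^{\beta/d-q})$. The second one is at most
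$$\frac{c_*}{8^l\log2}\sum_{k\le Q_i^q}\frac1k\le2c_*q\,8^{i-l}=\eta\,8^{i-l}.$$
This contradicts Lemma \ref{L4}, and i) is proved.

Suppose next that $R_n\to0$ and $R_n^0=O(n^{-\epsilon})$. Take $N_l=Q_l^q$, with an integer $q>\beta/(d\epsilon)$. The first quantity in (\ref{hyp}) tends to zero, and the second one is at most $q\,8^{i-l}\sup_{n\ge Q_l}R_n$. This is again a contradiction, and ii) is proved.

\paragraph{Proof of Lemma \ref{L4}}
In this proof, $m$ and $n$ are powers of $2$. By (\ref{a}) and (\ref{b}), $T_{2m,m}(2)\to1$. Hence $c_n\ne0$ for $n$ large, and $A_i\neq0$ for all $i$ larger than some $i_0$. Set $w_n=(nc_nA_n\cdots A_{i_0+1})^{-1}$. Since $p=1$, the function $nw_ng_{n,i}$ does not depend on $n$. For $n$ large and all $m\le n$, we can thus write
$$T_{n,m}(Q)=t_m(Q)/w_n,$$
where $t_1(Q)=O(Q^{-1/2})$ because $\ell_1(X_1)$ is square integrable. Suppose that (\ref{hyp}) holds for $l\ge l_0$, with $l_0$ large. For these $l$, (\ref{a}) and (\ref{b}) give
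\begin{equation}\label{two}
|t_n(Q_l)-w_n|\le\frac{|w_n|}{100}\ \ (n\ge N_l),\qquad|t_n(Q_l)-t_{n/Q_l}(Q_l)|\le2C_1R_n|w_n|\ \ (n\ge Q_l).
\end{equation}

Let $\omega_l$ be the maximum of $|w_n|$ over the powers $n$ of $Q_l$ in $[N_l,N_{l+1}]$. Note that a power of $Q_l$ is a power of $Q_i$ for every $i\le l$. We sum the second inequality of (\ref{two}) from the point where this maximum is reached up to $N_{l+1}$. This yields $0.99\,\omega_l\le1.01\,|w_{N_{l+1}}|+0.16\,\omega_l$. Hence $\omega_l\le2|w_{N_{l+1}}|\le2\omega_{l+1}$, and
\begin{equation}\label{slow}
\omega_i\le2^{l-i}|w_{N_l}|\qquad(l_0\le i<l).
\end{equation}
Now take $l$ such that $Q_l>N_{l_0}$, and sum the same inequality over $n=Q_l,Q_l^2,\dots,N_l$. Each of these $n$ lies in an interval $[N_i,N_{i+1}]$ with $l_0\le i<l$. By (\ref{hyp}) and (\ref{slow}),
$$0.99\,|w_{N_l}|\le|t_1(Q_l)|+2C_1\eta\,|w_{N_l}|\sum_{i<l}8^{i+1-l}2^{l-i}\le|t_1(Q_l)|+0.06\,|w_{N_l}|.$$
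Thus $w_{N_l}=O(Q_l^{-1/2})$. This is impossible, since $|w_{N_l}|\ge2^{l_0-l}\omega_{l_0}$ by (\ref{slow}), and $\omega_{l_0}>0$.

\subsubsection{Proof of Part iii)}

Here and in the next section, $K$ is a bounded, compactly supported kernel with $\int K=1$, whose moments of orders $1,\dots,\beta-1$ vanish. Thus $|\int K_bf-\mu|\le Cb^\beta$ on $\mathcal F$. Set $b_k=\exp(-2^{k+1})$, $\tau_i=\log_2\log\log(i+16)$, and
$$\ell_i=\sum_{k\ge0}(1-|\tau_i-k|)_+K_{b_k},\qquad M_n=\frac1n\sum_{i\le n}\ell_i(Y_i).$$
Let $k=\lfloor\tau_n\rfloor$, so that $b_k\le1/\log n$ and $b_{k+1}\ge(\log(n+16))^{-4}$. Let $m=n(\log n)^{-4d-1}$. For $i\le m$, we have $\|\ell_i-\ell_n\|_\infty\le C(\log n)^{4d}$. For $m<i\le n$, we have $\tau_n-\tau_i\le C/\log n$. Therefore, for $n$ large,
$$\max_\sigma\Big|M_n^\sigma-\frac1n\sum_{j\le n}\ell_n(X_j)\Big|\le\frac C{\log n}\Big(1+\sum_{l=k-1}^{k+1}\frac1n\sum_{j\le n}|K_{b_l}(X_j)|\Big).$$
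The factor in parentheses is bounded in $L^2$, uniformly on $\mathcal F$. The estimator $n^{-1}\sum_j\ell_n(X_j)$ has bias $O(b_k^\beta)$ and variance $O(1/(nb_{k+1}^d))$. Hence $R_n=O(1/\log n)$.

\subsection{Proof of Theorem \ref{T4}}\label{S6}

Set $\alpha=d/\beta$, so that $\gamma_\infty=1/(2+\alpha)$ and $\Gamma=2+\alpha\gamma_\infty<3$. Throughout this section, $\gamma\in\,]0,\gamma_\infty[$ and $\rho>1$ are related by
\begin{equation}\label{rho}
\alpha\gamma\rho=1-2\gamma,\qquad\mbox{that is,}\qquad\gamma=\frac1{2+\alpha\rho}.
\end{equation}

\subsubsection{Construction of a recursion with $p$ registers}

Take $\rho=\Gamma^{1/(p-1)}$. For $k\ge0$, set
$$n_k=\exp(\rho^k),\qquad b_k=n_k^{-\gamma/\beta},\qquad\pi_k=2^{-k}b_k^{d/2}.$$
We index the registers by the residues $q$ modulo $p$, take for $A_i$ the identity, and set
$$\ell_i^{(q)}=\sum_{l\equiv q,\ n_l\ge i}\pi_lK_{b_l}.$$
The series converges in $L^2(\R^d)$, since $\|\pi_lK_{b_l}\|_2=2^{-l}\|K\|_2$. For $n_{k-1}<n\le n_k$, we let $M_n$ be the content of the register $k$ modulo $p$, divided by $n\Pi_k$, where $\Pi_k=\sum_{l\equiv k,\,l\ge k}\pi_l$.

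Set $G_k=\Pi_k^{-1}\sum_{l\equiv k,\,l\ge k}\pi_lK_{b_l}$. The estimator $\bar M_n=n^{-1}\sum_{j\le n}G_k(X_j)$ does not depend on the order. Its bias is $O(b_k^\beta)=O(n^{-\gamma})$. Since $n_k\le n^\rho$, we have $b_k^{-d}\le n^{1-2\gamma}$ by (\ref{rho}). As $\|G_k\|_2^2\le Cb_k^{-d}$, the variance of $\bar M_n$ is $O(n^{-2\gamma})$.

The difference $M_n^\sigma-\bar M_n$ comes from the terms $l\le k-p$, and the term $l$ is present at no more than $n_l$ positions. Since $n_{k-p}\le n^{1/\Gamma}$,
$$|M_n^\sigma-\bar M_n|\le\frac{\|K\|_\infty}{n\pi_k}\sum_{l\le k-p}n_l\pi_lb_l^{-d}\le\frac{C2^k}n\,b_k^{-d/2}\,n_{k-p}^{1+\alpha\gamma/2}\le C2^kn^{-\gamma}\,n^{-\frac12\left(1-\frac{2+\alpha\gamma}\Gamma\right)}.$$
Now $2+\alpha\gamma<\Gamma$ and $2^k=n^{o(1)}$. Thus $R_n=O(n^{-\gamma})$, which is the announced lower bound on $\gamma_p$.

\subsubsection{Upper bound on $\gamma_p$}

As in the realization theory of linear systems, we use the fact that the past acts on the future through a matrix of rank at most $p$. We then compare this matrix with a triangular one.

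Fix $\Gamma'\in\,]1,\Gamma[$, and set
$$e(\gamma)=\Gamma'\Big(1-\gamma-\frac{\alpha\gamma}2\Big)-1-\frac{\alpha\gamma}2.$$
Since $e(\gamma_\infty)=(\Gamma'-\Gamma)/2<0$, there exist $\gamma_*<\gamma_\infty$ and $0<c<\gamma_*$ such that $e\le-c$ on $[\gamma_*,\gamma_\infty]$. These constants do not depend on $p$. We shall prove that
\begin{equation}\label{key}
\gamma_*\le\gamma<\min(\gamma_p,\gamma_\infty)\quad\Longrightarrow\quad\frac{\log\Gamma'}{\log\rho}\le p\Big(1+\frac{2(\rho-1)}c\Big).
\end{equation}

For such a $\gamma$, take a recursion with $p$ registers and $R_n=o(n^{-\gamma})$. Set $P=1+\lfloor\log\Gamma'/\log\rho\rfloor$. We may assume that $P>p$, since (\ref{key}) is clear otherwise. Let $m\to\infty$ along the powers of $2$. For $0\le k\le P$, let now $n_k$ and $Q_k$ be the smallest powers of $2$ that are at least $m^{\rho^k}$ and $m^{\alpha\gamma\rho^k}$, respectively. By (\ref{rho}), $Q_k\le n_k$, $Q_k^{\beta/d}\asymp n_k^\gamma$ and $Q_{k+1}\asymp n_k^{1-2\gamma}$. The $P\times P$ matrix $T$ with entries
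$$T_{kl}=T_{n_k,m}(Q_l)=\Big[\frac{n_k}mc_{n_k}^TA_{n_k}\cdots A_{m+1}\Big]\Big[\sum_{i\le m}A_m\cdots A_{i+1}\int\ell_i\psi^{Q_l}\Big],\quad0\le k,l<P,$$
has rank at most $p$.

We apply (\ref{a}) and (\ref{b}) when $l\le k$, and (\ref{c}) when $l>k$. This allows us to write $T=U+E$, with
$$U_{kl}=\begin{cases}1+o(1)&\mbox{if }l\le k,\\ o\big(\sqrt{Q_{k+1}/Q_l}\big)&\mbox{if }l>k,\end{cases}\qquad|E_{kl}|\le C\Big(n_k^{-\gamma}\,{\bf 1}_{l\le k}+\frac{n_k^{1-\gamma}}{mQ_l}\Big).$$
In particular, $\det U\to1$. Let $\hat T$, $\hat U$ and $\hat E$ be obtained by multiplying the entry $(k,l)$ by $\sqrt{Q_l/Q_k}$. This is a conjugation by a diagonal matrix, so it preserves ranks and determinants. Since $\rho^k\le\Gamma'<3$ and $\alpha\gamma<1$, we have
$$|\hat U_{kl}|\le C\sqrt{Q_{k+1}/Q_k}\le Cm^{2(\rho-1)}$$
and
$$|\hat E_{kl}|\le C\Big(m^{-\gamma}+\frac{n_k^{1-\gamma}}{m\sqrt{Q_kQ_0}}\Big)\le C\big(m^{-\gamma}+m^{e(\gamma)}\big)\le Cm^{-c}.$$
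All the singular values of $\hat U$ are thus $O(m^{2(\rho-1)})$. As $\hat U=\hat T-\hat E$ and $\hat T$ has rank at most $p$, the $P-p$ smallest ones are $O(m^{-c})$. Consequently,
$$1+o(1)=|\det\hat U|\le Cm^{2(\rho-1)p-c(P-p)}.$$
This forces $P-p\le2(\rho-1)p/c$, and (\ref{key}) is proved.

If we had $\gamma_p\ge\gamma_\infty$, we could let $\rho\to1$ in (\ref{key}), which is absurd. Hence $\gamma_p<\gamma_\infty$. Let $\rho_p$ be associated with $\gamma_p$ by (\ref{rho}). The construction above shows that $1<\rho_p\le\Gamma^{1/(p-1)}$, so that $\rho_p\to1$ and $\gamma_p>\gamma_*$ for $p$ large. In (\ref{key}), we let $\gamma\uparrow\gamma_p$, then $p\to\infty$, and finally $\Gamma'\uparrow\Gamma$. This gives $\liminf_pp\log\rho_p\ge\log\Gamma$, and therefore $p\log\rho_p\to\log\Gamma$. Theorem \ref{T4} follows, since
$$\gamma_\infty-\gamma_p=\frac{\alpha(\rho_p-1)}{(2+\alpha)(2+\alpha\rho_p)}\sim\frac{\beta d}{(2\beta+d)^2}\,\log\rho_p.$$

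\end{document}
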